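# Preference-based Teaching of Disjoint Unions without Negative Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks what it costs to give up negative examples when disjoint unions of geometric objects of arbitrary sizes are taught in the preference-based model. With both labels available, $3k$ examples are known to suffice for up to $k$ disjoint balls or axis-aligned cubes. We show that, with positive examples only, the optimal number of examples for up to $k$ disjoint axis-aligned squares is $2^{\Theta(k)}$. For cubes of any fixed dimension $d\ge3$ it is superpolynomial and at most exponential. By contrast, it is infinite for intervals, and it is $O(k^4)$ for balls of any dimension $d\ge 2$. The upper bound for cubes rests on a rigidity property of packings of squares that cover a finite grid.

**Keywords:** preference-based teaching dimension, positive examples, unions of concepts, square tilings

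## 1. Introduction

A learner who sees only positive examples of a union cannot tell directly whether two examples come from the same object. This paper measures the resulting difficulty in the model of *preference-based teaching* (Gao et al., 2017a), where the learner outputs the consistent concept that ranks highest in a fixed order.

Unions of geometric objects were studied in this model by Gao et al. (2017b). They showed that $3k$ examples suffice for any union of up to $k$ disjoint scaled and translated copies of a convex body. Their teacher spends one negative example per object to keep the objects apart. For exactly $k$ disjoint objects of *equal* size, they showed that $k+1$ positive examples are optimal. For three or more objects of arbitrary sizes, they obtained only lower bounds on the number of positive examples, namely $k+1$ for balls and $2k$ for cubes. We know of no later improvement and of no finite upper bound.

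Our question is the following: *how many positive examples does it take to replace the $k$ negative ones?* The answer depends sharply on the shape of the objects. For intervals, no finite number is enough. For balls of dimension at least two, polynomially many suffice. Our main result is that, for squares, exponentially many are both necessary and sufficient.

The reason lies in tilings. A target can be imitated by tiling it and shrinking the tiles slightly, so the teacher must put an example on a seam of every tiling. The seam between two intervals can slide freely. The seams of a tiling by $k$ squares cannot slide, but they have exponentially many possible positions. This gives the lower bound. The upper bound takes more work. A competing hypothesis need not be a tiling, it may extend beyond the target, and the target may have features at many different scales. Moreover, one preference relation must serve all targets.

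We build on the classical theory of square tilings. Their rigidity goes back to Dehn (1903), and their description by linear equations was developed by Brooks et al. (1940); see also Schramm (1993) and Keleti et al. (2022). These results concern exact tilings. We adapt the familiar signed-area proof of Dehn's theorem to packings that merely cover a finite set. The tilings in our planar lower bound are due to Kenyon (1996), and tilings of squares with logarithmically many tiles were found earlier by Trustrum (1965).

## 2. Preliminaries

A *concept class* $\mathcal L$ is a family of subsets of a domain. A *preference relation* is a strict partial order on $\mathcal L$.

**Definition 1 (Gao et al. (2017a))** *Given a preference relation, a set $T\subseteq L$ is a* positive teaching set *for $L\in\mathcal L$ if $L$ is preferred over every other concept that contains $T$. The number $\mathrm{PBTD}^+(\mathcal L)$ is the least $n$ such that, for some preference relation, every concept has a positive teaching set of size at most $n$. It is $\infty$ if there is no such $n$.*

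A set $S\subseteq L$ *weakly spans* $L$ if no $L'\in\mathcal L$ satisfies $S\subseteq L'\subsetneq L$. Suppose that all concepts have positive teaching sets. Then a concept must be preferred over each of its proper supersets, so every positive teaching set is a weak spanning set (Gao et al., 2017a).

**Geometric Classes.** Cubes, boxes and balls are closed and may be single points. Cubes and boxes are axis-aligned. A *$k$-packing* is a collection of at most $k$ pairwise disjoint cubes. We identify it with its union, whose connected components are those cubes. The class of $k$-packings in $\mathbb R^d$ is denoted by $\mathrm{CUBES}^d_k[\mathrm{disj}]$. The classes $\mathrm{BOXES}^d_k[\mathrm{disj}]$ and $\mathrm{BALLS}^d_k[\mathrm{disj}]$ are defined likewise, and we omit "[disj]" when overlaps are allowed. In a *tiling*, only the interiors of the tiles are disjoint.

**Grids.** Let $X=\{x_1<\dots<x_n\}\subset\mathbb R$, and put $x_0=-\infty$ and $x_{n+1}=\infty$. For $0\le g\le n$, *gap $g$* of $X$ is the closed interval from $x_g$ to $x_{g+1}$. An axis-aligned rectangle that meets $X^2$ does so in a set
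$$\{x_{l+1},\dots,x_r\}\times\{x_{b+1},\dots,x_t\}.$$
We call $l,r,b,t$ the *indices* of its left, right, bottom and top sides. The coordinate of a side with index $g$ lies in gap $g$.

## 3. Lower Bounds Based on Tilings

We first note that finitely many positive examples cannot suffice when seams can slide.

**Example 1** *For $k\ge2$ and $d\ge1$, the classes $\mathrm{CUBES}^1_k[\mathrm{disj}]$ and $\mathrm{BOXES}^d_k[\mathrm{disj}]$ have infinite $\mathrm{PBTD}^+$. For $k\ge4$, so does $\mathrm{CUBES}^2_k$.*

**Proof** Let $S\subset[0,1]^d$ be finite. Choose $1/2<a<b<1$ so that no coordinate of a point of $S$ lies in $(a,b)\cup(1-b,1-a)$. Then $S$ is covered by the two disjoint boxes that remain when the slab $a<x_1<b$ is removed from $[0,1]^d$. If $d=2$, it is also covered by the squares
$$[0,a]^2,\quad [1-a,1]^2,\quad [b,1]\times[0,1-b],\quad [0,1-b]\times[b,1].$$
Both unions are proper subsets of $[0,1]^d$. Hence $S$ does not weakly span $[0,1]^d$. ■

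Call a prime $p$ *$(k,d)$-tileable* if $[0,p]^d$ can be tiled by at most $k$ strictly smaller cubes with integer vertices.

**Lemma 2** *If there are $n$ primes that are $(k,d)$-tileable, then every weak spanning set of $[0,1]^d$ in $\mathrm{CUBES}^d_k[\mathrm{disj}]$ has at least $n/d$ points.*

**Proof** Let $S\subset[0,1]^d$ with $d|S|<n$. A real number has the form $j/p$ with $0<j<p$ for at most one prime $p$. Thus there is a tileable prime $p$ for which no coordinate of a point of $S$ has this form. Scale its tiling by $1/p$. Call a facet of a tile *inner* if it is not contained in the boundary of $[0,1]^d$. No point of $S$ lies on an inner facet, and distinct tiles meet only in inner facets.

Along each axis, a tile has at most one facet that is not inner. Let $z_i$ be the coordinate of that facet along axis $i$, or the midpoint of the tile along that axis if there is no such facet. Shrink the tile slightly towards $z$. It keeps its points of $S$ and withdraws from all its inner facets. The shrunken tiles form a $k$-packing $V$ with $S\subseteq V\subsetneq[0,1]^d$. ■

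**Theorem 3 (Kenyon (1996))** *There is a constant $C$ such that, for coprime positive integers $a<b$, an $a\times b$ rectangle can be tiled by at most $b/a+C\log_2a$ squares of integer side length.*

**Theorem 4** *We have $\mathrm{PBTD}^+(\mathrm{CUBES}^2_k[\mathrm{disj}])\ge2^{\Omega(k)}$. For every fixed $d\ge3$,*
$$\mathrm{PBTD}^+(\mathrm{CUBES}^d_k[\mathrm{disj}])\ge2^{\Omega(k^{1/(d^2+d)})}.$$

**Proof** Let $d=2$, and let $p=2a+1\ge5$ be prime. Cut $[0,p]^2$ into two squares and two $a\times(a+1)$ rectangles. Theorem 3 yields a tiling by at most $6+2C\log_2p$ squares. Their vertices are integral, since each coordinate is a sum of side lengths. By Chebyshev's estimates, $2^{\Omega(k)}$ primes are therefore $(k,2)$-tileable, and Lemma 2 applies.

For $d\ge3$, economical tilings by cubes were studied by Walters (2009). The following crude construction suffices here. Let $N=2^{\Theta(m)}$ be the product of the primes $q\le m$, and let $p\in[mN,2mN]$ be prime. For each $q$, choose $0\le a_q<q$ with $a_qN/q\equiv p\pmod q$. Then $p-\sum_q a_qN/q$ is a non-negative multiple of $N$. Hence $[0,p]$ can be cut into intervals with lengths of the form $N/q$, and there are at most $2m^2$ of them.

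Cut $[0,p]^d$ in this way along every axis. A resulting box with sides $N/q_1,\dots,N/q_d$ is tiled by cubes of integer side $N/\mathrm{lcm}(q_1,\dots,q_d)$, with at most $m^{d-1}$ cubes along each axis. So all $2^{\Omega(m)}$ primes in $[mN,2mN]$ are $(k,d)$-tileable if $(2m^{d+1})^d\le k$. Apply Lemma 2 with the largest such $m$. ■

## 4. Weak Spanning Sets for Disjoint Cubes

Before choosing a preference relation, we deal with hypotheses contained in the target. The proof also shows the main idea of Section 5 in its simplest form.

**Lemma 5** *Let $F$ be the set of rationals in $[0,1]$ with denominator at most $N=k4^{k+2}$. The only $k$-packing $V$ with $F^2\subseteq V\subseteq[0,1]^2$ is $[0,1]^2$.*

**Proof** Write $F=\{x_1<\dots<x_n\}$ and ignore the squares of $V$ that miss $F^2$. Put $\beta_0=0$ and $\beta_n=1$, and let $\beta_1,\dots,\beta_{n-1}$ be unknowns. For each square, with indices $l,r,b,t$, impose the equation
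$$\beta_r-\beta_l=\beta_t-\beta_b. \tag{1}$$
This is an integer system $A\beta=c$ with at most $k$ rows. Every row of $(A\mid c)$ has $\ell_1$-norm at most $4$, so all its minors have absolute value at most $4^k$. The vector $x=(x_1,\dots,x_{n-1})$ satisfies each equation up to an error of $4/N$, since the bounded gaps of $F$ have length at most $1/N$.

If the system were inconsistent, Cramer's rule would give an integer vector $y$ with $y^\top A=0$, $y^\top c\ne0$ and $\|y\|_\infty\le4^k$. We would obtain
$$1\le|y^\top(c-Ax)|\le k4^k\cdot4/N<1.$$
So there is a solution and, again by Cramer's rule, a rational one with denominators at most $4^k$. Fix such a solution. Then $\beta_g\notin(x_g,x_{g+1})$ for $0<g<n$. Put $\sigma_g=1$ if $\beta_g\le x_g$, and $\sigma_g=-1$ otherwise. Put $\sigma_0=\sigma_n=0$.

The *offset* $u$ of a side with index $g$ is its coordinate minus $\beta_g$. For $0<g<n$, a left or bottom side has its coordinate in $(x_g,x_{g+1}]$, and a right or top side has it in $[x_g,x_{g+1})$. Thus:

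| | $\sigma_g=1$ | $\sigma_g=0$ | $\sigma_g=-1$ |
|---|---|---|---|
| left or bottom side | $u>0$ | $u=0$ | $u\le0$ |
| right or top side | $u\ge0$ | $u=0$ | $u<0$ |

By (1), each square has $u_{\rm right}-u_{\rm left}=u_{\rm top}-u_{\rm bottom}$. This common value is non-negative if $\sigma_r>\sigma_l$ or $\sigma_t>\sigma_b$. It is negative if $\sigma_r<\sigma_l$ or $\sigma_t<\sigma_b$. Consequently,
$$(\sigma_r-\sigma_l)(\sigma_t-\sigma_b)\ge0. \tag{2}$$

Give the point $(x_i,x_j)$ the weight $(\sigma_i-\sigma_{i-1})(\sigma_j-\sigma_{j-1})$. The product in (2) is the total weight of the points in the square. The squares partition $F^2$, whose total weight is $(\sigma_n-\sigma_0)^2=0$. Hence all the products vanish. The square containing the origin has $l=b=0$ and $r=t$, so its product is $\sigma_r^2$. It follows that $r=n$, and this square is $[0,1]^2$. ■

**Corollary 6** *For $d\ge2$, every $U\in\mathrm{CUBES}^d_k[\mathrm{disj}]$ has a weak spanning set $T_0(U)$ of size $2^{O(k)}$.*

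**Proof** Place a scaled copy of $F^2$ on one two-dimensional face of each cube $Q$ of $U$, or take $Q$ itself if it is a point. Let $V$ be a $k$-packing with $T_0(U)\subseteq V\subseteq U$. Each cube of $V$ lies within one cube of $U$. By Lemma 5, one of the cubes within $Q$ contains the whole chosen face, and so it equals $Q$. ■

## 5. Upper Bounds for Disjoint Unions of Cubes

Let $W_\tau=(-\tau/2,\tau/2)^d$, and call its translates *$\tau$-windows*. The learner compares concepts after blurring them:

**Rule:** $U$ is preferred over $V$ if $U+W_\tau\subsetneq V+W_\tau$ for some $\tau>0$.

This relation is irreflexive. An inclusion $U+W_\tau\subseteq V+W_\tau$ persists when $\tau$ grows, so transitivity follows by passing to the larger of two witnessing values. Note that $\tau$ is a witness precisely if the following hold:

- **(P1)** Some $\tau$-window meets $V$ and misses $U$.
- **(P2)** Every $\tau$-window that meets $U$ meets $V$.

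We need a version of Lemma 5 that tolerates disagreement near the coordinates of the target. Given a finite non-empty set $\Theta\subset\mathbb R$ and $\delta>0$, put
$$D=2|\Theta|\delta,\qquad R=2kD.$$
A finite set $X\subset\mathbb R$ is *admissible* if it contains $\theta$ and $\theta\pm\delta$ for all $\theta\in\Theta$. It is *fine around* $a\in\mathbb R$ if it meets every open interval of length $\delta$ inside $[a-R,a+R]$.

For admissible $X$, let $X^\circ$ consist of the points of $X$ at distance at least $\delta$ from $\Theta$. The components of $\Theta+(-\delta,\delta)$ have length at most $D$, and their endpoints belong to $X^\circ$. Therefore:

- **(G)** The gaps of $X^\circ$ that meet $\Theta$ have length at most $D$ and cover $X\setminus X^\circ$. All other gaps of $X^\circ$ are gaps of $X$.

**Lemma 7** *Let $\Theta$ and $\delta$ be as above, and let $U$ be a planar $k$-packing whose side coordinates belong to $\Theta$. There is a set $Y\subset\mathbb R$ of size at most $|\Theta|\,2^{O(k)}$ with the following property. If $X\supseteq Y$ is admissible and $V$ is a planar $k$-packing that agrees with $U$ on $(X^\circ)^2$, then $X$ is fine around every side coordinate of every square of $V$ that meets $(X^\circ)^2$.*

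The proof is given in Appendix A. We can now prove the main upper bound.

**Theorem 8** *For all $d\ge2$ and $k\ge1$,*
$$\mathrm{PBTD}^+(\mathrm{CUBES}^d_k[\mathrm{disj}])\le2^{O(d(k+\log d))}.$$

**Proof** The empty concept is preferred over all others and needs no examples. Let $U$ be a non-empty target, and let $\Theta$ be the set of all facet coordinates of its cubes, so that $|\Theta|\le2dk$. Let $\Delta$ be the set of positive differences of elements of $\Theta$. The sections of $U$ by axis-parallel two-dimensional planes give at most $d^22^k$ distinct planar packings.

Let $X$ consist of $\Theta$ and, for every $\delta\in\Delta$, the following points:

- the points $\theta+j\delta/2$ for $\theta\in\Theta$ and integers $|j|\le8k|\Theta|$;
- for each of the planar packings, the set $Y$ from Lemma 7.

For every $\delta\in\Delta$, the set $X$ is admissible and fine around each point of $\Theta$. Its size is $d^{O(1)}2^{O(k)}$. Hence
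$$T=T_0(U)\cup(X^d\cap U)$$
has the required size. Let $V\ne U$ be a $k$-packing containing $T$. We show that $U$ is preferred over $V$.

*Choice of the scale.* By Corollary 6, $V\setminus U$ is non-empty. For $x\in\mathbb R$, let $J(x)$ be the largest open interval that contains $x$ and no point of $\Theta\setminus\{x\}$. If $J(x)$ meets a closed interval with endpoints in $\Theta$, then $x$ belongs to that interval. Thus $J(p_1)\times\dots\times J(p_d)$ misses $U$ whenever $p\notin U$. Put
$$\delta=\max_{p\in V\setminus U}\ \min_i\ \mathrm{length}(J(p_i))\ \in\ \Delta\cup\{\infty\}.$$
Then (P1) holds for every real $\tau$ with $0<\tau\le\delta$.

If $\delta=\infty$, choose $\tau$ larger than all side lengths in $U$. A $\tau$-window that meets a cube of $U$ contains one of its vertices, which belongs to $T$. So (P2) holds. Assume from now on that $\delta\in\Delta$. We prove (P2) for $\tau=\delta$.

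*The cubes of $V$.* Every point of $V\setminus U$ has a coordinate at distance less than $\delta$ from $\Theta$. Since also $T\subseteq V$, the sets $U$ and $V$ agree on $(X^\circ)^d$. Call a cube of $V$ *essential* if it meets $(X^\circ)^d$. Let $E$ consist of $\Theta$ and the facet coordinates of the essential cubes. We make two observations.

1. The set $X$ is fine around every point of $E$. For an essential cube, this follows by applying Lemma 7 to the axis-parallel planes through one of its points in $(X^\circ)^d$.
2. A non-essential cube that meets $X^d$ has side length at most $D$. Indeed, by (G), a closed interval of length greater than $D$ that meets $X$ also meets $X^\circ$.

*Verification of (P2).* Suppose that a $\delta$-window $I_1\times\dots\times I_d$ misses $V$ and meets a cube $Q=\prod_i[a_i,b_i]$ of $U$. For each $i$, choose $y_i\in X\cap[a_i,b_i]$ as follows.

**Case 1:** $I_i$ meets $X$. Since $a_i,b_i\in X$, we can choose $y_i\in I_i\cap X\cap[a_i,b_i]$.

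**Case 2:** $I_i$ misses $X$. Then $I_i$ lies in a gap $[y_i,y_i']\subseteq[a_i,b_i]$ of $X$ whose length is at least $\delta$. By Observation 1, this gap contains no point of $E$.

The point $y=(y_1,\dots,y_d)$ belongs to $T$, so it lies outside the window. Hence Case 2 occurs, say for $i=1$. We can move $y$ into the window without any moving coordinate touching $E$. Therefore $y$ lies in no essential cube.

Let $a$ be the largest point of $E$ below $y_1$. It exists, and $a\ge a_1$. The segment $(a,y_1']\times\{(y_2,\dots,y_d)\}$ lies in $Q$ and misses all essential cubes. Since $X$ is fine around $a$ and misses $(y_1,y_1+\delta)$, we have $y_1'>a+R$.

For $j=0,\dots,k$, the open interval of length $\delta$ with left endpoint $a+j(D+\delta)$ lies in $(a,a+R]$ and so meets $X$. The segment thus contains $k+1$ points of $T$ at mutual distances greater than $D$. By Observation 2, they lie in $k+1$ different cubes of $V$, which is impossible. ■

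Together with Theorem 4, this settles the planar case.

**Corollary 9** $\mathrm{PBTD}^+(\mathrm{CUBES}^2_k[\mathrm{disj}])=2^{\Theta(k)}$.

## 6. Upper Bounds for Disjoint Unions of Balls

Two disjoint balls of bounded radius cannot stay close to each other along a long seam. This makes balls much cheaper to teach than cubes.

**Theorem 10** *For $d\ge2$, we have $\mathrm{PBTD}^+(\mathrm{BALLS}^d_k[\mathrm{disj}])=O(k^4)$, with a constant independent of $d$.*

**Proof** We first construct a set $P$ of $O(k^3)$ points in the unit disc with the following property: if at most $k$ disjoint discs of radius at most $1$ cover $P$, then one of them is the unit disc.

Put $n=6k+1$ and $\varepsilon=(25n)^{-2}$. For $i=1,\dots,n$, let $s_i=1/2+i/(4n)$ and $c_i=\sqrt{1-s_i^2}$. Consider the path from $(-s_i,-c_i)$ via $(s_i,-c_i)$ to $(s_i,c_i)$. Let $P$ consist of $O(1/\varepsilon)$ points on each path, including its three vertices and spaced at most $\varepsilon$ apart.

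Suppose that none of the covering discs is the unit disc. Then none contains both ends of a path, as these are antipodal. Each path therefore contains a *bridge*: an open segment of length at most $\varepsilon$ that misses all discs and has its ends in two different discs. At least $3k+1$ of these $n$ bridges are parallel. They lie on lines at mutual distances at least $1/(8n)$.

No two of the parallel bridges join the same pair of discs. Indeed, such a pair is separated by a line, so the two ends in one disc would lie in a cap of height at most $\varepsilon$. This cap has diameter at most $2\sqrt{2\varepsilon}<1/(8n)$. The discs and bridges thus form a simple planar graph with at most $k$ vertices and more than $3k$ edges. This contradiction proves the property of $P$.

Now list the radii of each concept in non-increasing order. Prefer the concept with the lexicographically smaller list, where a proper prefix counts as smaller. For a target $U$ with balls $B_1,B_2,\dots$ of radii $r_1\ge r_2\ge\dots$, place a scaled copy of $P$ in a central planar section of each ball. For a ball of radius zero, take its only point.

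Suppose that $V$ contains these examples and that $U$ is not preferred over $V$. Assume inductively that $B_1,\dots,B_{j-1}$ are balls of $V$. By the choice of the preference relation, the remaining balls of $V$ have radius at most $r_j$. They cover the examples in $B_j$. By the property of $P$, one of them contains the chosen section of $B_j$ and hence equals $B_j$. So all balls of $U$ are balls of $V$. There are no others, since $U$ would then be preferred. Thus $V=U$. ■

## 7. Summary

Table 1 compares our bounds with those of Gao et al. (2017b). We have not determined the exact growth rates for balls or for cubes of dimension at least three.

| Up to $k$ disjoint objects | Both labels (known) | $\mathrm{PBTD}^+$ (known) | $\mathrm{PBTD}^+$ (this paper) |
|---|---|---|---|
| balls, $d\ge2$ | $\Theta(k)$ | $\ge k+1$ | $O(k^4)$ (Theorem 10) |
| squares | $\Theta(k)$ | $\ge2k$ | $2^{\Theta(k)}$ (Corollary 9) |
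| cubes, fixed $d\ge3$ | $\Theta(k)$ | $\ge2k$ | between $2^{\Omega(k^{1/(d^2+d)})}$ and $2^{O(k)}$ (Theorems 4 and 8) |
| intervals; boxes, fixed $d$ | $\Theta(k)$ | $\ge2k$ | $\infty$ for $k\ge2$ (Example 1) |

Table 1: The cost of teaching disjoint unions with and without negative examples.

## Appendix A. Proof of Lemma 7

We assign a combinatorial pattern to every pair $(X,V)$ and compute one best-fitting placement for each pattern. We then show that every $V$ with this pattern lies close to that placement.

**Patterns.** Squares of $U$ that are single points miss $(X^\circ)^2$, so we may delete them. Extend the vertical sides of the remaining squares upwards and downwards until they hit another square, if ever. This cuts the complement of $U$ into at most $3k+1$ rectangles, possibly unbounded, whose finite side coordinates lie in $\Theta$. We call them *fillers*. They depend only on $U$.

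Let $X$ be admissible, let $n=|X^\circ|$, and let $V$ be a $k$-packing that agrees with $U$ on $(X^\circ)^2$. Indices and gaps refer to $X^\circ$ unless stated otherwise. A *room* is a square of $V$ or a filler that meets $(X^\circ)^2$. In the rest of this appendix, "square" means a room that is a square of $V$.

The rooms partition $(X^\circ)^2$. Replacing the room with indices $l,r,b,t$ by $[l,r]\times[b,t]$ therefore gives a tiling of $[0,n]^2$, which we call the *floorplan*. Only fillers touch its boundary, because $\min X^\circ<\min\Theta$ and $\max X^\circ>\max\Theta$.

At every point of the floorplan other than its four outer corners, either zero, two or four room corners meet. Pair them so that each pair consists of a south-west or north-east corner and a north-west or south-east corner. Paired corners belong to rooms that share a boundary segment in the floorplan. Two parallel sides are *linked* if they end in paired corners. Linked sides have the same index.

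The *pattern* of $(X,V)$ records the number of squares, the set of fillers that are rooms, and the pairing of corners. Patterns that differ only by a renaming of the squares are identified. The following lemma is proved in Appendix B.

**Lemma 11** *For fixed $U$, at most $2^{O(k)}$ patterns arise from all pairs $(X,V)$.*

**The Set $Y$.** A *placement* of a pattern assigns a real number $\beta(s)$ to each side $s$ of each square, with linked sides of squares receiving equal values. Its *error* is the maximum of the following quantities:

- $|\beta(\text{right})-\beta(\text{left})-\beta(\text{top})+\beta(\text{bottom})|$, for each square;
- $|\beta(s)-\theta|$, whenever $s$ is linked to a filler side with coordinate $\theta$.

In the second item $\theta$ is finite, because the index of $s$ is neither $0$ nor $n$.

For each pattern with at least one square, fix a placement $\beta$ of minimum error $e$. The minimum is attained, since finding it is a linear program. Put
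$$\eta=\max\{e,4D\},\qquad M=16|\Theta|.$$
For each side $s$ of each square, include in $Y$ the points
$$\beta(s)+j\eta/M\qquad(j\in\mathbb Z,\ |j|\le5^{4k+2}M). \tag{3}$$
By Lemma 11, $|Y|\le|\Theta|\,2^{O(k)}$.

**Signs.** Now let $X\supseteq Y$ and $V$ be as in Lemma 7. We may assume that there is at least one square. Take $\beta$, $e$ and $\eta$ from the pattern of $(X,V)$. For a side $s$ of a square, let $a(s)$ be its coordinate and let $u(s)=a(s)-\beta(s)$.

There are at most $4k$ such sides. So there is $\lambda\in\{5\eta,5^2\eta,\dots,5^{4k+1}\eta\}$ such that no $|u(s)|$ lies in $(\lambda,5\lambda]$. Put $\sigma(s)=0$ if $|u(s)|\le\lambda$, and let $\sigma(s)$ be the sign of $u(s)$ otherwise. All filler sides receive the sign $0$.

If a side $s$ of a square has sign $0$, then the points (3) extend more than $\eta+R$ beyond $a(s)$ in both directions. By (G), it follows that
$$\text{the gap of } s \text{ has length at most } \max\{D,\eta/M\}\le\eta. \tag{4}$$

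We claim that linked sides have equal signs. Suppose that a side $s$ of a square is linked to a filler side with coordinate $\theta$. Then $a(s)$ and $\theta$ lie in the same gap. Hence $|u(s)|\le D+e\le\lambda$, and $\sigma(s)=0$.

Suppose next that $s$ and $s'$ are linked sides of squares. They have the same gap, and $\beta(s)=\beta(s')$. If $\sigma(s)=0$, then (4) gives $|u(s')|\le\lambda+\eta\le5\lambda$, so $\sigma(s')=0$. If the signs were non-zero and opposite, the gap would be longer than $D$ and would contain $\beta(s)\in X$ in its interior. This contradicts (G), and the claim follows.

**All Signs Vanish.** For a given room, use the subscripts $l,r,b,t$ for its four sides, and consider
$$(\sigma_r-\sigma_l)(\sigma_t-\sigma_b)=\sigma_l\sigma_b+\sigma_r\sigma_t-\sigma_l\sigma_t-\sigma_r\sigma_b. \tag{5}$$
The right-hand side has one term for each corner. The terms of paired corners cancel, and the unpaired corners belong to fillers. So the products (5) sum to zero over all rooms.

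Every square satisfies
$$|(u_r-u_l)-(u_t-u_b)|\le e\le\lambda. \tag{6}$$
If $\sigma_r\ne\sigma_l$, then $u_r-u_l$ has the sign of $\sigma_r-\sigma_l$ and absolute value greater than $4\lambda$. The same holds for the top and bottom sides. By (6), no product (5) is negative. Hence all of them vanish.

We now show by induction on the index sum $l+b$ that all sides of a square have sign $0$. Its south-west corner is paired with a north-west or south-east corner of a room with a smaller index sum. That room is a filler or is covered by the induction hypothesis. Thus $\sigma_l=\sigma_b=0$. Since (5) vanishes, one of $\sigma_r,\sigma_t$ is zero, say $\sigma_r$. Then (6) gives $|u_t-u_b|\le3\lambda$, and so $\sigma_t=0$ as well.

**Conclusion.** Statement (4) now applies to every side of every square. Assigning to each side the left endpoint of its gap gives a placement with error at most $4\max\{D,\eta/M\}$. By the minimality of $e$,
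$$\eta=\max\{e,4D\}\le\max\{4D,\eta/4\}.$$
Hence $\eta=4D$, and the points (3) have spacing $\delta/2$. They extend more than $R$ beyond $a(s)$ in both directions. Therefore $X$ is fine around $a(s)$. ■

## Appendix B. Proof of Lemma 11

Counting all pairings would only give $2^{O(k\log k)}$. We remove the logarithm by the standard method of recursive planar separation. A bound of a similar kind, for rectangulations of a fixed point set, was proved by Ackerman et al. (2006).

**Shapes.** The *shape* of a pattern is obtained by forgetting which filler is which. Join two rooms by an edge if they have paired corners. This graph is planar, has maximum degree at most $4$, and has at most $4k+1$ vertices. There are $2^{O(m)}$ unlabeled planar graphs on $m$ vertices (Turán, 1984). A shape is specified by its graph and $O(1)$ bits per vertex, so there are $2^{O(k)}$ shapes.

Fix a shape and one of the at most $2^{3k+1}$ possible sets of fillers. It remains to show that at most $2^{O(k)}$ assignments of these fillers to the vertices occur in patterns.

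**Traces.** In a floorplan, let $(l_f,b_f)$ be the south-west corner of the filler $f$. The *trace* of a point $(i,j)$ is the set of fillers $f$ with $i\le l_f$ and $j\le b_f$. The indices $l_f$ and $b_f$ are non-decreasing functions of the real coordinates of the left and bottom sides of $f$, and these coordinates are fixed. So the restriction of a trace to a given set of at most $w$ fillers has at most $(w+1)^2$ possible values, over all floorplans.

Write $[\cdot]$ for the truth value of a statement. For a room with indices $l,r,b,t$, the number
$$\big([l\le l_f]-[r\le l_f]\big)\big([b\le b_f]-[t\le b_f]\big)$$
indicates whether the room contains the unit cell with south-west corner $(l_f,b_f)$. It is thus $1$ if the room is $f$, and $0$ otherwise. Expanding the product gives one signed term per corner, which is determined by whether $f$ lies in the trace of that corner.

Sum these numbers over a set $A$ of rooms. Corners that are paired within $A$ cancel. Hence whether $f$ belongs to $A$ is determined by its membership in the traces of the remaining corners of $A$. The traces of the four outer corners are always known: that of $(0,0)$ contains all fillers, and the other three are empty.

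**Recursive Splitting.** By Lipton and Tarjan (1979), the vertices of a planar graph of order $w$ can be partitioned into a separator of size at most $2\sqrt{2w}$ and two mutually non-adjacent sets of size at most $2w/3$. Distribute the separator between the two sets. In this way, any set of $w\ge2$ rooms can be split into two parts of size at most $2w/3$, with $O(\sqrt w)$ corner pairs between the parts. Fix a recursive splitting into single rooms that depends only on the shape.

Process the splits from the top down. When a set of $w$ rooms is split, the set $\Phi$ of fillers in it is already known. For each corner pair between its two parts, record the restriction of its trace to $\Phi$. There are $(w+1)^{O(\sqrt w)}$ possible records.

Each corner of a part is paired within that part, or is an outer corner, or has been recorded at this split or an earlier one. The records therefore determine which fillers of $\Phi$ belong to each part. In the end they determine the whole assignment.

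The logarithm of the number of assignments is thus $O\big(\sum\sqrt w\log(w+1)\big)$, where the sum ranges over all sets that are split. Charge $\log(w+1)/\sqrt w$ to each room in such a set. The sizes of the sets containing a given room decrease geometrically, so each room is charged $O(1)$ in total. The sum is therefore $O(k)$. ■
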